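# EXTENDING SYMMETRIC NCP MERIT FUNCTIONS TO SYMMETRIC CONES WITHOUT SPURIOUS STATIONARY POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Merit functions for the nonlinear complementarity problem (NCP) have mostly been carried over to the symmetric cone complementarity problem (SCCP) one at a time. We prove a general transfer theorem. Suppose that a continuously differentiable NCP merit function is symmetric in its two arguments and that its stationary points solve monotone problems. Then it has, on every symmetric cone, an extension whose stationary points solve monotone problems. The extension equals the componentwise sum on commuting pairs, is differentiable everywhere, and is continuously differentiable off its zero set. It inherits the usual growth condition for coerciveness, as well as natural residual bounds with constants arbitrarily close to the scalar ones. The theorem covers the penalized Fischer-Burmeister function and all generalized Fischer-Burmeister functions. It is an existence result and does not give a closed formula.

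**Key words:** *symmetric cone complementarity problem, Euclidean Jordan algebra, merit function, stationary point, transfer theorem*

**Mathematics Subject Classification:** *90C33, 17C20, 65K05*

## 1 Introduction

Let $\mathbb V$ be a Euclidean Jordan algebra of rank $r$ with the trace inner product, and let $\mathcal K$ be its cone of squares. For mappings $F,G:\mathbb V\to\mathbb V$, the symmetric cone complementarity problem (SCCP) asks for $\zeta\in\mathbb V$ with

$$F(\zeta)\in\mathcal K,\qquad G(\zeta)\in\mathcal K,\qquad \langle F(\zeta),G(\zeta)\rangle=0. \tag{1.1}$$

The merit function approach replaces (1.1) by an unconstrained minimization problem. Descent methods find only stationary points, so one needs to know that these points solve (1.1).

For the nonlinear complementarity problem (NCP), where $\mathbb V=\mathbb R^r$, this is well understood. By an *NCP merit function* we mean a continuously differentiable $\psi:\mathbb R^2\to\mathbb R_+$ that vanishes exactly where $\min\{a,b\}=0$. One works with the sum

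$$\bar\psi(a,b):=\sum_{k=1}^r\psi(a_k,b_k),\qquad a,b\in\mathbb R^r. \tag{1.2}$$

Stationary points then solve monotone problems provided that

$$\partial_a\psi(a,b)\,\partial_b\psi(a,b)>0\quad\text{whenever }\psi(a,b)>0; \tag{1.3}$$

see, e.g., [8]. Many functions satisfy (1.3). Most of those in common use are also *symmetric*, that is, $\psi(a,b)=\psi(b,a)$.

On other cones, the analogue of (1.3) has been obtained by calculations specific to each formula. The Fischer-Burmeister (FB) function was treated by Tseng [20] for semidefinite cones and by Chen and Tseng [6] for second-order cones; see [14] for symmetric cones. Yamashita and Fukushima [21] added a term in the inner product, and Pan and Chen [15] studied the Kanzow-Kleinmichel family. Kong et al. [10] extended the implicit Lagrangian, which needs more than monotonicity. Kum and Lim [11] showed that the penalized FB formula has the correct zero set. Pan et al. [16] proved smoothness of the generalized FB merit function on second-order cones for $1<p<4$. For these last two families, we know of no published extension satisfying the analogue of (1.3) in general. Chang et al. [3] addressed the long-standing question of building complementarity functions systematically from NCP functions; see also [5]. That question concerns zero sets rather than stationary points.

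Our starting point is the paper of Sun et al. [18]. They extended a function of Tseng [19] to

$$\tfrac12\|x\circ y\|^2+\tfrac12\|x_-\|^2+\tfrac12\|y_-\|^2, \tag{1.4}$$

studied coerciveness and error bounds, and asked when stationary points are solutions. Their criterion assumes that one partial gradient already vanishes. This suggests a general question: can stationarity, coerciveness and error bounds be checked in two real variables and then transferred to all symmetric cones?

We show that they can, for symmetric $\psi$. Every symmetric NCP merit function satisfying (1.3) has an extension $\psi_{\mathbb V}$ that equals (1.2) on commuting pairs, has the correct zero set, and satisfies

$$\langle\nabla_x\psi_{\mathbb V}(x,y),\nabla_y\psi_{\mathbb V}(x,y)\rangle>0\quad\text{whenever }\psi_{\mathbb V}(x,y)>0.$$

It is differentiable everywhere and continuously differentiable off its zero set. No convexity, homogeneity or algebraic form of $\psi$ is assumed, and (1.3) is necessary. Transfer theorems are well known for spectral functions of one argument [1, 12, 17]. The difficulty here is that two arguments need not share a Jordan frame.

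The proof replaces the missing joint spectrum of a pair $(\xi,\eta)$ by the complex eigenvalues of $\eta+(1+i)\varepsilon\xi$. Functions of these eigenvalues satisfy an exact gradient identity. We apply it with $\eta$ equal to the natural residual, and let $\varepsilon$ vary with the point to obtain the correct zero set. An approximation and gluing argument then gives differentiability.

Section 2 collects the Jordan algebra facts that we need. Section 3 constructs the extension, Section 4 gives its consequences for (1.1), and Section 5 contains examples and remarks. We write $|\cdot|$ for the Euclidean norm of a numerical vector and $\nabla F$ for the transposed Jacobian. Convergence in $C^1_{\rm loc}$ means locally uniform convergence of functions and their gradients.

## 2 Preliminaries

We use the following facts from [7, Chapters II–IV]. The inner product is $\langle x,y\rangle=\mathrm{Tr}(x\circ y)$, the identity is $e$, and the operator $L(x)y:=x\circ y$ is symmetric. Every $x$ has a spectral decomposition $x=\sum_k\lambda_k(x)c_k(x)$ in an orthonormal Jordan frame. For a real function $\varphi$, put $\varphi(x):=\sum_k\varphi(\lambda_k(x))c_k(x)$. This defines $|x|$, $x_+$ and $x_-=x-x_+$ for $x\in\mathbb V$.

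A Jordan frame $\{c_k\}$ gives the Peirce decomposition

$$\mathbb V=\bigoplus_k\mathbb Rc_k\oplus\bigoplus_{k<l}\mathbb V_{kl}.$$

For $x=\sum_k\lambda_kc_k$, the operator $L(x)$ acts as $\lambda_k$ on $c_k$ and as $(\lambda_k+\lambda_l)/2$ on $\mathbb V_{kl}$. If $\mathbb V$ is simple, all $\mathbb V_{kl}$ have the same dimension $d$, with $d:=0$ when $r=1$. The automorphisms of $\mathbb V$ form a compact group of isometries. For each $k$, changing the sign on all off-diagonal Peirce spaces involving the index $k$ is an automorphism.

For two Jordan frames, the matrix $(\langle c_k,c_l'\rangle)$ is doubly stochastic. Consequently,

$$\Big\|\sum_ka_kc_k-\sum_la_l'c_l'\Big\|^2=\sum_{k,l}\langle c_k,c_l'\rangle(a_k-a_l')^2. \tag{2.1}$$

Let

$$\mathcal C:=\{(x,y)\in\mathcal K\times\mathcal K:\langle x,y\rangle=0\},\qquad \mathcal O:=(\mathbb V\times\mathbb V)\setminus\mathcal C.$$

The set $\mathcal C$ is the zero set of the natural residual

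$$\phi_{\rm NR}(x,y):=x-(x-y)_+=\tfrac12(x+y-|x-y|).$$

**Definition 2.1.** A pair of the form $(\sum_ka_kc_k,\sum_kb_kc_k)$, with $\{c_k\}$ a Jordan frame, is a *commuting pair* with *coordinates* $(a,b)$. A function $f$ has *symbol* $f^\circ$ if its value at every commuting pair in its domain, with coordinates $(a,b)$, is $f^\circ(a,b)$. An *extension* of $\psi$ is a function on $\mathbb V\times\mathbb V$ with symbol $\bar\psi$. A set or function is *invariant* if it is unchanged when any automorphism is applied to both arguments.

**Lemma 2.2.** *The following statements hold.*

(i) *If $\varphi$ has Lipschitz constant $\ell$ on an interval containing the eigenvalues of $x$ and $x'$, then $\|\varphi(x)-\varphi(x')\|\le\ell\|x-x'\|$.*

(ii) *After one frame is reordered, the distance between the coordinates of two commuting pairs is at most the distance between the pairs.*

(iii) *If an invariant $C^1$ function $f$ has symbol $f^\circ$, then $\|\nabla f\|=|\nabla f^\circ|$ at commuting pairs.*

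(iv) *Every $\psi\in C^1(\mathbb R^2)$ has an invariant $C^1$ extension $\psi_*$.*

*Proof.* Part (i) follows from (2.1). For (ii), add the identities (2.1) for the two arguments and apply Birkhoff's theorem, as in the proof of the Hoffman-Wielandt inequality [9].

For (iii), the sign changes described above fix the commuting pair, so they fix both partial gradients. Their common fixed space is the span of the frame. Hence the partial gradients lie in that span.

For (iv), use the following double operator sum (cf. [2]):

$$\psi_*(x,y):=\sum_{k,l}\psi(\lambda_k(x),\lambda_l(y))\langle c_k(x),c_l(y)\rangle.$$

It is independent of the choice of frames, invariant, linear in $\psi$, and has symbol $\bar\psi$. For $\psi=a^mb^n$ it is the polynomial $\langle x^m,y^n\rangle$. By (i), its supremum and Lipschitz constant on $\{\|x\|,\|y\|\le R\}$ are bounded by a constant multiple of $\|\psi\|_{C^1([-R,R]^2)}$. Approximating $\psi$ by polynomials shows that $\psi_*$ is a $C^1_{\rm loc}$ limit of polynomials. □

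Extend $\circ$ and $L$ complex bilinearly and linearly, and $\mathrm{Tr}$ complex linearly, to $\mathbb V_{\mathbb C}:=\mathbb V+i\mathbb V$. The *eigenvalues* of $w\in\mathbb V_{\mathbb C}$ are the numbers $\lambda_1(w),\dots,\lambda_r(w)$ determined, up to order, by

$$\sum_k\lambda_k(w)^m=\mathrm{Tr}(w^m),\qquad m=1,\dots,r.$$

**Lemma 2.3.** *Let $w\in\mathbb V_{\mathbb C}$ and let $q$ be a complex polynomial.*

(i) *The eigenvalues of $q(w)$ are $q(\lambda_k(w))$. The derivative of $\mathrm{Tr}\,q(w)$ in the direction $h$ is $\mathrm{Tr}(q'(w)\circ h)$.*

(ii) *Each $\lambda_k(w)$ is an eigenvalue of $L(w)$.*

(iii) $\sum_k(\mathrm{Re}\,\lambda_k(w))^2\le\|\mathrm{Re}\,w\|^2$.

*Proof.* Symmetric polynomials in the $\lambda_k(w)$ are polynomials in $w$, and polynomial identities on $\mathbb V$ remain valid on $\mathbb V_{\mathbb C}$. This gives power associativity, the derivative formula, and $\mathrm{Tr}(w^m)=\sum_k\lambda_k(w)^m$ for every $m$. Part (i) follows.

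For (ii) and (iii), we may decompose $\mathbb V$ into simple ideals and assume that it is simple. By the same continuation argument, the characteristic polynomial of $L(w)$ is

$$\prod_k(t-\lambda_k)\prod_{k<l}\Big(t-\frac{\lambda_k+\lambda_l}2\Big)^d.$$

This proves (ii). The Hermitian part of $L(w)$ is $L(\mathrm{Re}\,w)$. By Schur triangularization [9], the squared real parts of the eigenvalues of a matrix sum to at most the squared Frobenius norm of its Hermitian part. Thus $E(\mathrm{Re}\,\lambda(w))\le E(\lambda(\mathrm{Re}\,w))$, where

$$E(t):=\sum_kt_k^2+\frac d4\sum_{k<l}(t_k+t_l)^2=\Big(1+\frac{d(r-2)}4\Big)|t|^2+\frac d4\Big(\sum_kt_k\Big)^2.$$

Both vectors have coordinate sum $\mathrm{Tr}(\mathrm{Re}\,w)$, and the coefficient of $|t|^2$ is positive. This proves (iii). □

## 3 Extended Merit Function for SCCP

Our main result is the following.

**Theorem 3.1.** *Let $\psi$ be a symmetric NCP merit function satisfying (1.3), and let $\delta\in(0,1)$. On every Euclidean Jordan algebra $\mathbb V$, there is an invariant extension $\psi_{\mathbb V}$ of $\psi$ with the following properties.*

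(i) *It is nonnegative and vanishes exactly on $\mathcal C$. It is differentiable everywhere and continuously differentiable on $\mathcal O$.*

(ii) $\langle\nabla_x\psi_{\mathbb V}(x,y),\nabla_y\psi_{\mathbb V}(x,y)\rangle>0$ *for every $(x,y)\in\mathcal O$.*

(iii) *For any $(x,y)$, let $b$ be the vector of eigenvalues of $\phi_{\rm NR}(x,y)$. There is $a\in\mathbb R^r$ with $0\le a_k-b_k\le\|x-y\|$ for all $k$ such that*

$$|\psi_{\mathbb V}(x,y)-\bar\psi(a,b)|\le\delta\bar\psi(a,b),\qquad |\langle x,y\rangle-a^Tb|\le\delta\bar\psi(a,b). \tag{3.1}$$

We first introduce a substitute for the joint spectrum. For $\varepsilon>0$ and $\xi,\eta\in\mathbb V$, put

$$\tau:=(1+i)\varepsilon,\qquad w:=\eta+\tau\xi,\qquad \lambda_k(w)=b_k+\tau a_k\quad(a_k,b_k\in\mathbb R).$$

We call $(a,b)$ the *$\varepsilon$-spectrum* of $(\xi,\eta)$. For a commuting pair, it consists of the coordinates of the pair.

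By Lemma 2.3(ii), $\lambda_k(w)$ has a unit eigenvector $h$ for $L(w)$. Then $a_k=h^*L(\xi)h$ and $b_k=h^*L(\eta)h$. Hence

$$|a_k|\le\|\xi\|,\qquad |b_k|\le\|\eta\|,\qquad \lambda_{\min}(\xi-\eta)\le a_k-b_k\le\|\xi-\eta\|. \tag{3.2}$$

Taking imaginary parts in $\mathrm{Tr}(w^2)=\sum_k\lambda_k(w)^2$ gives $a^Tb=\langle\xi,\eta\rangle+\varepsilon(\|\xi\|^2-|a|^2)$. Together with continuity of roots, this shows that, after reordering,

$$b\to\lambda(\eta),\qquad a^Tb\to\langle\xi,\eta\rangle\qquad(\varepsilon\to0), \tag{3.3}$$

uniformly on bounded sets.

For a smooth function $g:(0,\infty)\times\mathbb C^r\to\mathbb R$, define

$$\begin{aligned}
\hat g(\varepsilon,\xi,\eta)&:=g\big(\varepsilon,\mathrm{Tr}(w),\dots,\mathrm{Tr}(w^r)\big),\\
\check g(\varepsilon,a,b)&:=g\Big(\varepsilon,\sum_k(b_k+\tau a_k),\dots,\sum_k(b_k+\tau a_k)^r\Big).
\end{aligned}$$

The two values agree when $(a,b)$ is the $\varepsilon$-spectrum of $(\xi,\eta)$. The next lemma compares their derivatives.

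**Lemma 3.2.** *Let $u:=\nabla_\xi\hat g$ and $v:=\nabla_\eta\hat g$ at $(\varepsilon,\xi,\eta)$. Let $\alpha:=\nabla_a\check g$ and $\beta:=\nabla_b\check g$ at the $\varepsilon$-spectrum. Then $\mathrm{Tr}(v)=\sum_k\beta_k$, and*

$$\langle u,v\rangle=\alpha^T\beta+\varepsilon(\|v\|^2-|\beta|^2), \tag{3.4}$$

$$\|u\|^2=|\alpha|^2+2\varepsilon^2(\|v\|^2-|\beta|^2), \tag{3.5}$$

$$|\partial_\varepsilon\hat g-\partial_\varepsilon\check g|\le\sqrt2\,\|\xi\|\,\|v\|. \tag{3.6}$$

*Proof.* Write the differential of $g$ in its complex arguments as $h\mapsto\mathrm{Re}\sum_m\gamma_mh_m$. Put

$$q(t):=\sum_{m=1}^rm\gamma_mt^{m-1},\qquad N:=q(w),\qquad n_k:=q(\lambda_k(w)).$$

Lemma 2.3(i) and the chain rule give

$$v=\mathrm{Re}\,N,\qquad u=\mathrm{Re}(\tau N),\qquad \beta_k=\mathrm{Re}\,n_k,\qquad \alpha_k=\mathrm{Re}(\tau n_k).$$

The formula for $\mathrm{Tr}(v)$ follows. Moreover, $\varepsilon N=\tau v-iu$ and $\varepsilon n_k=\tau\beta_k-i\alpha_k$. The identity $\mathrm{Tr}(N^2)=\sum_kn_k^2$ therefore reads

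$$2i\varepsilon^2(\|v\|^2-|\beta|^2)+2\varepsilon(1-i)(\langle u,v\rangle-\alpha^T\beta)-(\|u\|^2-|\alpha|^2)=0.$$

Its imaginary part gives (3.4), and its real part then gives (3.5).

Since $\partial_\varepsilon w=\tau\xi/\varepsilon$, we also have

$$\partial_\varepsilon\hat g-\partial_\varepsilon\check g=\varepsilon^{-1}(\langle u,\xi\rangle-\alpha^Ta).$$

By Lemma 2.3(i) and (iii), the real quadratic form

$$p\longmapsto\|\mathrm{Re}\,p(w)\|^2-\sum_k\big(\mathrm{Re}\,p(\lambda_k(w))\big)^2$$

is nonnegative on complex polynomials. Apply its Cauchy-Schwarz inequality to $\tau q(t)$ and $-it/\varepsilon$. With (3.5), this yields

$$|\langle u,\xi\rangle-\alpha^Ta|^2\le(\|u\|^2-|\alpha|^2)(\|\xi\|^2-|a|^2)\le2\varepsilon^2\|v\|^2\|\xi\|^2.$$

This proves (3.6). □

Evaluating $\bar\psi$ at the $\varepsilon$-spectrum need not give a differentiable function, because complex eigenvalues can collide. We approximate it by means of the classical logarithmic potential formula.

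**Lemma 3.3.** *For every $\psi\in C^1(\mathbb R^2)$, there are smooth functions $g_n$ such that $\check g_n(\varepsilon,a,b)\to\bar\psi(a,b)$ in $C^1_{\rm loc}((0,\infty)\times\mathbb R^{2r})$.*

*Proof.* The map $(\varepsilon,a,b)\mapsto(\varepsilon,b+\tau a)$ is a diffeomorphism. It therefore suffices to approximate $\sum_k\varphi(\varepsilon,\lambda_k)$ for real $\varphi\in C^1((0,\infty)\times\mathbb C)$. By density and a diagonal argument, we may assume that $\varphi$ is smooth and compactly supported.

Put $P(\mu):=\prod_k(\mu-\lambda_k)$, and let $dA$ be area measure. Then

$$\sum_k\varphi(\varepsilon,\lambda_k)=\frac1{4\pi}\int_{\mathbb C}\Delta_\mu\varphi(\varepsilon,\mu)\log|P(\mu)|^2\,dA(\mu).$$

Replace $\log|P|^2$ by $\log(|P|^2+t)$ with $t>0$. The result is smooth in $\varepsilon$ and the coefficients of $P$. By Newton's identities, it is smooth in $\varepsilon$ and the first $r$ power sums.

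The logarithmic kernel changes by $\log(1+t/|P|^2)$. Its gradient in $\lambda_k$ changes by a vector of length

$$\frac{2t}{(|P|^2+t)\,|\mu-\lambda_k|}.$$

With $s:=\min_l|\mu-\lambda_l|$, we have $|P|\ge s^r$. Both changes are thus at most

$$k_t(s):=\log(1+ts^{-2r})+\frac{2t}{(s^{2r}+t)s},$$

and hence at most $\sum_lk_t(|\mu-\lambda_l|)$. For bounded $\lambda$, the errors in the integral and in all its first derivatives are bounded by a constant times $\int_{|\mu|\le R}k_t(|\mu|)\,dA$, for some fixed $R$. This tends to zero as $t\to0$ by dominated convergence. □

Write $H(u,v):=\langle u,v\rangle$. Besides $\mathcal O$, we use the invariant open set

$$\mathcal D:=\Big\{(\xi,\eta):\eta\ne0,\ \ \lambda_{\min}(\xi-\eta)>-\frac{\|\eta\|}{2\sqrt r}\Big\}.$$

For $\mathcal U=\mathcal O$ or $\mathcal D$, a commuting pair lies in $\mathcal U$ exactly when its coordinates lie in a certain open set $\mathcal U^\circ\subseteq\mathbb R^{2r}$. The next lemma turns approximate extensions into an exact one.

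**Lemma 3.4.** *Let $\mathcal U=\mathcal O$ or $\mathcal D$. Let $f_n$ be invariant $C^1$ functions with symbols $f_n^\circ$, whose open domains eventually contain each compact subset of $\mathcal U$. Assume the following.*

(a) *$f_n\to f_\infty$ locally uniformly on $\mathcal U$, and $f_n^\circ\to\bar\psi$ in $C^1_{\rm loc}(\mathcal U^\circ)$.*

(b) *For every compact $Q\subset\mathcal U$, there are $\gamma(Q)>0$ and $n(Q)$ such that $H(z+\nu)>0$ whenever*

$$p\in Q,\qquad z\in\mathrm{conv}\{\nabla f_n(p):n\ge n(Q)\},\qquad \|\nu\|\le\gamma(Q).$$

*Then, for every positive continuous function $\vartheta$ on $\mathcal U$, there is an invariant $f\in C^1(\mathcal U)$ with symbol $\bar\psi$ such that $H(\nabla f)>0$ and $|f-f_\infty|\le\vartheta$.*

*Proof.* We first correct the symbol on an invariant compact set $Q\subset\mathcal U$. Let $A$ be the compact set of commuting pairs in $Q$, and put $D_n:=\psi_*-f_n$. If $A$ is empty, no correction is needed. Otherwise, (a) and Lemma 2.2(ii)–(iii) give positive numbers $\theta_n\to0$ such that

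- $|D_n|<\theta_n$ and $\|\nabla D_n\|<\theta_n$ on $A$;
- $D_n|_A$ is $\theta_n$-Lipschitz.

Choose $t=t_n>0$ so that the first two bounds hold on the open $t$-neighborhood $A_t$ of $A$. By McShane's theorem [13] and truncation, $D_n|_A$ extends to a $\theta_n$-Lipschitz function on $\mathbb V\times\mathbb V$ bounded by $\theta_n$. Let $M$ be its mollification with radius $t$. Comparison with a nearest point of $A$ gives $|D_n-M|\le3t\theta_n$ on $A_t$.

Take a smooth $\chi$ supported in $A_t$, with $0\le\chi\le1$, $\chi=1$ on $A$, and $\|\nabla\chi\|\le4/t$. Then $\ell_n:=M+\chi(D_n-M)$ satisfies

$$\ell_n=D_n\ \text{ on }A,\qquad |\ell_n|\le\theta_n,\qquad \|\nabla\ell_n\|\le13\theta_n.$$

Averaging over the automorphism group preserves these properties and makes $\ell_n$ invariant.

Now take a locally finite smooth partition of unity $\{\chi_j\}_{j\ge1}$ on $\mathcal U$ with compact supports $Q_j$. By averaging, we may assume that each $\chi_j$ is invariant. Let $\ell_{j,n}$ be the corrections for $Q_j$, and set

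$$f:=\sum_j\chi_j(f_{n_j}+\ell_{j,n_j}),$$

with indices $n_j$ to be chosen. This is an invariant $C^1$ function with symbol $\bar\psi$. Since $\sum_j\nabla\chi_j=0$,

$$\nabla f=\sum_j\chi_j\nabla f_{n_j}+\sum_j\nu_j,\qquad \nu_j:=\chi_j\nabla\ell_{j,n_j}+(f_{n_j}+\ell_{j,n_j}-f_\infty)\nabla\chi_j.$$

Each $Q_j$ meets only finitely many $Q_l$. Choose $n_j$ so large that, for all these $l$,

$$n_j\ge n(Q_l),\qquad \sup\|\nu_j\|\le2^{-j}\gamma(Q_l),$$

and also $|f_{n_j}+\ell_{j,n_j}-f_\infty|\le\vartheta$ on $Q_j$. Then $|f-f_\infty|\le\vartheta$, and (b) gives $H(\nabla f)>0$. □

We next let $\varepsilon$ depend on the point. Fix a locally finite cover of $\mathbb R\times(0,\infty)$ by compact sets $T_j$, and put

$$\mathcal D_j:=\{(\xi,\eta)\in\mathcal D:(\mathrm{Tr}(\xi),\|\eta\|)\in T_j\}.$$

Each $\mathcal D_j$ is bounded, because on it the eigenvalues of $\xi-\eta$ are bounded below and have bounded sum. For any numbers $\kappa_j>0$, there is a smooth positive function $\sigma$ on $\mathbb R\times(0,\infty)$ with

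$$\sigma+|\nabla\sigma|\le\kappa_j\quad\text{on }T_j\text{ for every }j. \tag{3.7}$$

Indeed, one can sum small positive multiples of a locally finite partition of unity with compact supports. We will use

$$\varepsilon(\xi,\eta):=\sigma(\mathrm{Tr}(\xi),\|\eta\|)^2. \tag{3.8}$$

It matters that $\xi$ enters only through its trace. Lemma 3.2 bounds $\mathrm{Tr}(v)$ even when $v$ is large.

**Lemma 3.5.** *Let $\psi$ be an NCP merit function satisfying (1.3). There are numbers $\kappa_j>0$ with the following property. Let $\sigma$ satisfy (3.7), and let $f_\infty(\xi,\eta)$ be the value of $\bar\psi$ at the $\varepsilon(\xi,\eta)$-spectrum. For every positive continuous $\vartheta$ on $\mathcal D$, there is an invariant $f\in C^1(\mathcal D)$ with symbol $\bar\psi$ such that $H(\nabla f)>0$ and $|f-f_\infty|\le\vartheta$.*

*Proof.* Fix $j$. By (3.3), for all sufficiently small $\varepsilon$, the $\varepsilon$-spectrum of each point of $\mathcal D_j$ has an index $k$ with $|b_k|\ge3\|\eta\|/(4\sqrt r)$. By (3.2) and the definition of $\mathcal D$,

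$$|\min\{a_k,b_k\}|\ge\frac{\|\eta\|}{4\sqrt r}.$$

Thus $(a_k,b_k)$ lies in a fixed compact set on which $\psi>0$. Also $\partial_a\psi\,\partial_b\psi\ge0$ everywhere, since $\nabla\psi$ vanishes on the zero set. By (1.3), there is $h_j\in(0,1/2]$ such that

$$\nabla_a\bar\psi^T\nabla_b\bar\psi\ge3h_j \tag{3.9}$$

at all these spectra. Take $\kappa_j\le1$ so small that (3.9) holds for all $\varepsilon\le\kappa_j^2$. We decrease $\kappa_j$ once more below.

Let $g_n$ be given by Lemma 3.3, and put

$$f_n(\xi,\eta):=\hat g_n(\varepsilon(\xi,\eta),\xi,\eta).$$

These functions are invariant and smooth on $\mathcal D$. Their symbols are $\check g_n(\sigma(\sum_ka_k,|b|)^2,a,b)$. Condition (a) of Lemma 3.4 follows from Lemma 3.3 and (3.2).

To verify (b), let $Q\subset\mathcal D$ be compact. It meets only finitely many $\mathcal D_j$, so it suffices to work on $Q\cap\mathcal D_j$. Below, $C$ denotes constants depending only on $j$, $\psi$ and $\mathbb V$. In particular, they do not depend on $\sigma$, $Q$ or $n$.

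Let $g$ be any convex combination of the $g_n$ with $n\ge n(Q)$, and use the notation of Lemma 3.2. If $n(Q)$ is large enough, then on $Q\cap\mathcal D_j$,

$$\alpha^T\beta\ge2h_j,\qquad |\alpha|+|\beta|\le C,\qquad |\partial_\varepsilon\check g|\le1.$$

Put $\omega:=\sigma\|v\|$. Lemma 3.2 gives

$$\langle u,v\rangle\ge2h_j+\omega^2-C\kappa_j,\qquad |\mathrm{Tr}(v)|\le C,\qquad \|u\|+\sigma|\partial_\varepsilon\hat g|\le C(1+\omega).$$

By (3.8), the corresponding convex combination of the $\nabla f_n$ is

$$z=\Big(u+s_1e,\ v+s_2\frac{\eta}{\|\eta\|}\Big),\qquad (s_1,s_2):=2\sigma\,(\partial_\varepsilon\hat g)\,\nabla\sigma.$$

Here $|s_1|,|s_2|\le C\kappa_j(1+\omega)$. Consequently,

$$\begin{aligned}
H(z)&=\langle u,v\rangle+s_1\mathrm{Tr}(v)+s_2\Big\langle u+s_1e,\frac\eta{\|\eta\|}\Big\rangle\\
&\ge2h_j+\omega^2-C\kappa_j(1+\omega^2).
\end{aligned}$$

Since $C$ is independent of $\sigma$, we may require $C\kappa_j\le h_j$ from the outset. Then

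$$H(z)\ge h_j(1+\omega^2).$$

Finally, $\sigma$ is bounded away from zero on $Q$. Hence $\|z\|\le C_Q(1+\omega)$, with $C_Q$ independent of the convex combination. The inequality

$$|H(z+\nu)-H(z)|\le\|z\|\|\nu\|+\|\nu\|^2$$

now gives (b). Lemma 3.4 completes the proof. □

*Proof of Theorem 3.1.* For $(x,y)\in\mathcal O$, put

$$\xi:=\tfrac12(x+y+|x-y|),\qquad \eta:=\tfrac12(x+y-|x-y|)=\phi_{\rm NR}(x,y). \tag{3.10}$$

Then $(\xi,\eta)\in\mathcal D$, and

$$\xi-\eta=|x-y|,\qquad \langle\xi,\eta\rangle=\langle x,y\rangle,\qquad \|\xi\|^2+\|\eta\|^2=\|x\|^2+\|y\|^2.$$

Let $\mathcal O_j$ consist of the pairs for which $(\xi,\eta)\in\mathcal D_j$. These sets form a locally finite cover of $\mathcal O$. Each is bounded, and $\|\eta\|$ is bounded away from zero on it.

*Step 1: choice of parameters.* Put $b:=\lambda(\eta)$. By compactness, there is $m_j>0$ such that $\bar\psi(a,b)\ge m_j$ whenever $(x,y)\in\mathcal O_j$ and $0\le a_k-b_k\le\|x-y\|$ for all $k$.

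Let $(a',b')$ be the $\varepsilon(\xi,\eta)$-spectrum, ordered as in (3.3), and set $a:=b+a'-b'$. By (3.2), $0\le a_k-b_k\le\|x-y\|$. By (3.3), we may decrease the numbers $\kappa_j$ of Lemma 3.5 so that, on $\mathcal O_j$,

$$|\bar\psi(a',b')-\bar\psi(a,b)|\le\tfrac13\delta m_j,\qquad |\langle x,y\rangle-a^Tb|\le\delta m_j. \tag{3.11}$$

Fix $\sigma$ accordingly. Let $f$ be given by Lemma 3.5, with $\vartheta\le\delta m_j/3$ on $\mathcal D_j$.

*Step 2: smoothing the absolute value.* Put $W_n:=((x-y)^2+e/n)^{1/2}$. On the open set where $x+y\ne W_n$, define

$$\tilde f_n(x,y):=f\Big(\frac{x+y+W_n}2,\frac{x+y-W_n}2\Big).$$

These functions are invariant and $C^1$. Their domains eventually contain every compact subset of $\mathcal O$, and $\tilde f_n(x,y)\to f(\xi,\eta)$ locally uniformly.

Write $\tilde\psi(s,t):=\psi((s+t)/2,(s-t)/2)$. Since $\psi$ is symmetric, $\tilde\psi$ is even in $t$ and $\partial_t\tilde\psi(s,0)=0$. It follows that

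$$\tilde\psi\big(s,\sqrt{t^2+1/n}\big)\to\tilde\psi(s,t)\quad\text{in }C^1_{\rm loc}(\mathbb R^2).$$

Indeed, convergence is clear away from $t=0$, and near $t=0$ both $t$-derivatives are uniformly small for large $n$. Thus the symbols of $\tilde f_n$ converge to $\bar\psi$ in $C^1_{\rm loc}$. This is condition (a) of Lemma 3.4.

Let $(u,v):=\nabla f(\xi,\eta)$, $p:=(u+v)/2$ and $q:=(u-v)/2$. The transposed Jacobian $B_n$ of $W_n$ with respect to $x-y$ has norm at most one, by Lemma 2.2(i). Uniformly on compact subsets of $\mathcal O$,

$$\nabla\tilde f_n=(p+B_nq,\ p-B_nq)+o(1).$$

For every convex combination $B$ of the $B_n$,

$$H(p+Bq,p-Bq)=\|p\|^2-\|Bq\|^2\ge\|p\|^2-\|q\|^2=\langle u,v\rangle.$$

On compact sets, $p$ and $q$ are bounded and $\langle u,v\rangle$ has a positive minimum. Hence (b) holds too.

Apply Lemma 3.4 on $\mathcal O$, with $\vartheta\le\delta m_j/3$ on $\mathcal O_j$. Call the resulting function $\psi_{\mathbb V}$, and define it to be zero on $\mathcal C$. It is an invariant extension of $\psi$, is $C^1$ on $\mathcal O$, and satisfies (ii).

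*Step 3: the remaining properties.* The two tolerances and (3.11) give (iii) on $\mathcal O$. On $\mathcal C$, take $a=b=0$. Since $\delta<1$, (3.1) shows that $\psi_{\mathbb V}>0$ on $\mathcal O$.

Finally, let $(x,y)\to(x_0,y_0)\in\mathcal C$. The points $(a_k-b_k,0)$ stay in a compact subset of the zero set of $\psi$, where $\nabla\psi=0$. Thus $\psi(a_k,b_k)=o(|b_k|)$ uniformly. Since $\phi_{\rm NR}$ is Lipschitz continuous,

$$0\le\psi_{\mathbb V}(x,y)\le2\bar\psi(a,b)=o(\|\phi_{\rm NR}(x,y)\|)=o(\|(x,y)-(x_0,y_0)\|).$$

So $\psi_{\mathbb V}$ is differentiable at $(x_0,y_0)$ with zero gradient. This proves (i). □

## 4 Transfer of Stationarity, Coerciveness, and Error Bounds

For an extension $\psi_{\mathbb V}$, put

$$\Psi(\zeta):=\psi_{\mathbb V}(F(\zeta),G(\zeta)). \tag{4.1}$$

Following [6], we say that $\nabla F(\zeta)$ and $-\nabla G(\zeta)$ are *column monotone* if

$$\nabla F(\zeta)u+\nabla G(\zeta)v=0\ \Longrightarrow\ \langle u,v\rangle\le0. \tag{4.2}$$

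This holds everywhere if $F(\zeta)=\zeta$ and $G$ is differentiable and monotone. The next theorem shows that one-dimensional linear problems decide whether a suitable extension exists on all symmetric cones.

**Theorem 4.1.** *For a symmetric NCP merit function $\psi$, the following statements are equivalent:*

(i) *for all $m\ge0$ and $q\in\mathbb R$, every stationary point of $t\mapsto\psi(t,mt+q)$ is a zero;*

(ii) *$\psi$ satisfies (1.3);*

(iii) *on every $\mathbb V$, $\psi$ has a nonnegative differentiable extension with zero set $\mathcal C$ such that, for all differentiable $F$ and $G$, every stationary point of (4.1) satisfying (4.2) solves (1.1).*

*Proof.* (i) ⇒ (ii). Suppose that $\psi(a,b)>0$ and $\partial_a\psi\,\partial_b\psi\le0$ at $(a,b)$. If $\partial_b\psi\ne0$, take $m=-\partial_a\psi/\partial_b\psi$ and $q=b-ma$. Then $t=a$ contradicts (i). If $\partial_b\psi(a,b)=0$, symmetry gives $\partial_a\psi(b,a)=0$. Then $m=0$, $q=a$ and $t=b$ contradict (i).

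(ii) ⇒ (iii). Use the extension of Theorem 3.1, and let $(u,v)$ be its gradient at $(F(\zeta),G(\zeta))$. Stationarity and (4.2) give $\langle u,v\rangle\le0$. By Theorem 3.1(ii), $(F(\zeta),G(\zeta))\in\mathcal C$.

(iii) ⇒ (i). Take $\mathbb V=\mathbb R$. □

For the rest of this section, $\psi$ and $\psi_{\mathbb V}$ are as in Theorem 3.1.

**Corollary 4.2.** *Let $F$ and $G$ be continuously differentiable and satisfy (4.2) everywhere. Then every accumulation point of steepest descent for $\Psi$ with Armijo backtracking solves (1.1).*

*Proof.* Near a point that is not a solution, $\nabla\Psi$ is continuous and bounded away from zero. Armijo steps from a small neighborhood therefore decrease $\Psi$ by at least a fixed positive amount. Since $\Psi\ge0$ and the values are nonincreasing, only finitely many iterates can lie in that neighborhood. □

We turn to coerciveness and recall a notion from [18].

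**Definition 4.3.** The mappings $F$ and $G$ are *joint $R_0^s$-functions* if $\liminf_k\langle F(\zeta^k),G(\zeta^k)\rangle/\|\zeta^k\|>0$ whenever $\|\zeta^k\|\to\infty$ and $\|F(\zeta^k)_-\|+\|G(\zeta^k)_-\|=o(\|\zeta^k\|)$.

**Theorem 4.4.** *Suppose that, on each sublevel set of $\psi$, $\min\{a,b\}$ is bounded below and $ab$ is bounded above. Then $\Psi$ is coercive in each of the following cases:*

(i) *$F$ and $G$ are joint $R_0^s$-functions;*

(ii) *$F(\zeta)=\zeta$, $G$ is monotone, and $\bar\zeta,G(\bar\zeta)\in\mathrm{int}(\mathcal K)$ for some $\bar\zeta$.*

*Proof.* By Theorem 3.1(iii), on a sublevel set of $\psi_{\mathbb V}$ the eigenvalues of $\eta:=\phi_{\rm NR}(x,y)$ are bounded below and $\langle x,y\rangle$ is bounded above. Moreover,

$$x-\eta=(x-y)_+\in\mathcal K,\qquad y-\eta=(y-x)_+\in\mathcal K. \tag{4.3}$$

Hence, on a sublevel set of $\Psi$, there is a constant $C$ with

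$$F(\zeta)+Ce\in\mathcal K,\qquad G(\zeta)+Ce\in\mathcal K,\qquad \langle F(\zeta),G(\zeta)\rangle\le C.$$

In case (i), an unbounded sequence in this set would contradict Definition 4.3. In case (ii), monotonicity gives

$$\langle\zeta,G(\bar\zeta)\rangle+\langle\bar\zeta,G(\zeta)\rangle\le C+\langle\bar\zeta,G(\bar\zeta)\rangle.$$

The second term on the left is bounded below, so the first is bounded above. Since $\zeta+Ce\in\mathcal K$ and $G(\bar\zeta)\in\mathrm{int}(\mathcal K)$, this bounds $\zeta$. □

The last result transfers error bounds. The constants in its first part do not depend on the cone or its rank.

**Theorem 4.5.** *Let $c>0$.*

(i) *If $\psi(a,b)\ge c\min\{a,b\}^2$ on $\mathbb R^2$, then $\psi_{\mathbb V}\ge(1-\delta)c\|\phi_{\rm NR}\|^2$. If $\psi(a,b)\le c\min\{a,b\}^2$ on $\mathbb R^2$, then $\psi_{\mathbb V}\le(1+\delta)c\|\phi_{\rm NR}\|^2$.*

(ii) *Suppose that $\psi(a,b)\ge c(a_+^2b_+^2+\min\{a,b\}^2)$ on $\mathbb R^2$, that (1.1) has a solution $\zeta^*$, and that for some $\rho>0$,*

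$$\langle F(\zeta)-F(\zeta'),G(\zeta)-G(\zeta')\rangle\ge\rho\|\zeta-\zeta'\|^2,\qquad \zeta,\zeta'\in\mathbb V.$$

*Then there is $C>0$ such that $\|\zeta-\zeta^*\|^2\le C(\sqrt{\Psi(\zeta)}+\Psi(\zeta))$ for all $\zeta$.*

*Proof.* In Theorem 3.1(iii), $\min\{a_k,b_k\}=b_k$ and $|b|=\|\phi_{\rm NR}(x,y)\|$. Part (i) follows from (3.1).

For (ii), take $x=F(\zeta)$ and $y=G(\zeta)$, and put $S:=\bar\psi(a,b)\le\Psi(\zeta)/(1-\delta)$. Since $a_k\ge b_k$, we have $a_kb_k\le(a_k)_+(b_k)_++b_k^2$. Thus

$$|b|\le\sqrt{S/c},\qquad \langle x,y\rangle\le\sqrt{rS/c}+S/c+\delta S.$$

The monotonicity assumption and (4.3) give

$$\rho\|\zeta-\zeta^*\|^2\le\langle x,y\rangle-\langle x,G(\zeta^*)\rangle-\langle F(\zeta^*),y\rangle\le\langle x,y\rangle+|b|\,\|F(\zeta^*)+G(\zeta^*)\|.$$

Combining these estimates proves (ii). □

## 5 Examples and Remarks

**Example 5.1** (Generalized FB functions). For $1<p<\infty$, let $\phi_p(a,b):=a+b-\|(a,b)\|_p$ and $\psi:=\phi_p^2/2$. This is a symmetric NCP merit function. Both partial derivatives of $\phi_p$ are positive off its zero set, so (1.3) holds. For $a\ge b$, the value $\phi_p(a,b)$ lies between $\phi_p(b,b)$ and its limit $b$ as $a\to\infty$.

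Thus, for every $p$ and every symmetric cone, there is an extension whose stationary points solve monotone problems and which satisfies

$$\tfrac{1-\delta}2(2-2^{1/p})^2\|\phi_{\rm NR}\|^2\le\psi_{\mathbb V}\le\tfrac{1+\delta}2(2+2^{1/p})^2\|\phi_{\rm NR}\|^2.$$

**Example 5.2** (Penalized FB function). For $0<t<1$, Chen et al. [4] introduced the symmetric NCP merit function

$$\psi(a,b):=\tfrac12\big(t\phi_2(a,b)+(1-t)a_+b_+\big)^2.$$

The expression in parentheses has positive partial derivatives off its zero set, so (1.3) holds. Its two summands never have opposite signs. Hence $\psi\ge c(a_+^2b_+^2+\min\{a,b\}^2)$ for some $c>0$. Theorems 3.1, 4.4 and 4.5(ii) all apply.

**Example 5.3** (The function of Sun et al.). For $\mathbb V=\mathbb R$, the function (1.4) has gradient $(1,-2)$ at $(1,-1)$, so it violates (1.3). Accordingly, $\zeta=1$ is a stationary point, but not a solution, for $F(\zeta)=\zeta$ and $G(\zeta)=(\zeta-3)/2$.

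By Theorem 4.1, it is enough to repair the scalar function. For any $t>0$, take

$$\psi(a,b):=\tfrac12\big(a_+^2b_+^2+a_-^2+b_-^2\big)+t\phi_2(a,b)^2.$$

Both partial derivatives are positive in the open positive quadrant and negative outside its closure. The lower bound in Theorem 4.5(ii) also holds. The extension is therefore coercive under the joint $R_0^s$ condition of [18], provides the error bound of Theorem 4.5(ii), and has no spurious stationary points under (4.2).

**Remark 5.4.** We have not shown that $\nabla\psi_{\mathbb V}$ is continuous on $\mathcal C$. Corollary 4.2 does not need this. If exact agreement with $\bar\psi$ is not required, continuity can be obtained by an increasing change of scale. Let $M_j$ bound $\|\nabla\psi_{\mathbb V}\|$ on the compact set where $\|(x,y)\|\le j$ and $\psi_{\mathbb V}\ge2^{-j-1}$. Choose $\theta\in C^1[0,\infty)$ with $\theta(0)=\theta'(0)=0$, with $\theta'>0$ on $(0,\infty)$, and with $\theta'\le1/(j(1+M_j))$ on $[2^{-j-1},2^{-j}]$. Then $\theta\circ\psi_{\mathbb V}$ is continuously differentiable everywhere and still satisfies Theorem 3.1(ii).

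**Remark 5.5.** Symmetry of $\psi$ was used only in Step 2 of the proof of Theorem 3.1. Rescaling the arguments gives parts (i) and (ii) of that theorem for the functions $\psi(\mu a,\nu b)$ with $\mu,\nu>0$ as well. We do not know whether symmetry can be dropped altogether. We also make no claim about the cost of evaluating the extension.
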